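\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\ad}{\ensuremath{\mathsf{ad}}}
\newcommand{\co}{\ensuremath{\mathsf{co}}}
\newcommand{\pr}{\ensuremath{\mathsf{pr}}}
\newcommand{\st}{\ensuremath{\mathsf{st}}}
\newcommand{\sst}{\ensuremath{\mathsf{sst}}}
\newcommand{\CF}{\ensuremath{\mathsf{Conflicts}}}
\newcommand{\UA}{\ensuremath{\mathsf{Unatt}}}
\newcommand{\viol}{\ensuremath{\mathsf{viol}}}
\newcommand{\lex}{\ensuremath{\mathsf{lex}}}
\newcommand{\dft}{\ensuremath{\mathsf{defect}}}
\newcommand{\cost}{\ensuremath{\mathsf{cost}}}
\newcommand{\err}{\ensuremath{\mathsf{err}}}

\begin{document}
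\begin{frontmatter}

\title{Closeness to Stability in Abstract Argumentation:\\ A Linear-size Normal Form without Short Directed Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how closeness to the stable semantics depends on the directed cycles of an argumentation framework. Sets of arguments are ranked by their number of \emph{violations}, that is, internal conflicts plus unattacked outside arguments.
We show that short cycles can be eliminated at the cost of a constant factor. Every framework of size $m$ can be translated, using auxiliary arguments, into a framework of size $O(m)$ with no directed cycle shorter than $\log m$. The stable extensions correspond one-to-one, and every original set, when optimally completed, keeps exactly its number of violations. The length $\log m$ is optimal up to a factor $O(\log\log m)$.
This yields a quantitative version of the theorem that frameworks without odd cycles have stable extensions. For $n$ arguments, no odd cycle shorter than $g\le n/4$, and $k=n/g$, the worst-case number of violations of a best set is $\Omega(\min\{n,k\log k\})$ and $O(\min\{n,k\log k\log\log k\})$.
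In particular, all cycles can have at least logarithmic length while every set has linearly many violations. On frameworks with only such cycles, approximating the number of violations of a best set within a small linear error is NP-hard, and credulous reasoning has no subexponential algorithm under the Exponential Time Hypothesis.
\end{abstract}

\begin{keyword}
Abstract Argumentation \sep Extension-ranking semantics \sep Stable semantics \sep Odd cycles
\end{keyword}

\end{frontmatter}

\section{Introduction}

Abstract argumentation \cite{dung} describes a dispute by a directed graph, called an argumentation framework (AF), whose vertices are arguments and whose edges are attacks. An extension semantics selects the sets of arguments that form tenable positions. The most demanding of the classical ones is the \emph{stable} semantics: a position must be free of conflicts and must attack everything it rejects. Such a position need not exist.

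\emph{Extension-ranking semantics}, introduced by Skiba et al.\ \cite{skiba21,skiba25}, order all sets of arguments by how close they come to being acceptable. Skiba et al.\ observe that no ranking can have only stable extensions at its top, because some set is always ranked best. This leaves a basic question open. How far from stable can the best set be, and which features of the framework are responsible?

The classical answer points to odd cycles, since an AF without them has a stable extension \cite{richardson,dung}. Throughout this paper, cycles are directed. The following example suggests that mainly the \emph{short} odd cycles matter.

\begin{example}\label{ex:ring}
Three witnesses testify in a trial, and each of them accuses the next of lying. A judge who believes one witness has a reason to dismiss the second, but can neither believe nor dismiss the third. If 1001 witnesses accuse each other in a ring, the judge can believe every second one, and again only a single testimony is left over. If $n$ witnesses form separate rings of length at least $g$, at most $n/g$ testimonies are left over.
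\end{example}

One might therefore expect that an AF with only long cycles is almost stable. The obvious way of removing short cycles supports this expectation.

\begin{example}\label{ex:subdivide}
Replace every attack by a chain with an even number, about $g$, of new arguments. The stable extensions are preserved on the original arguments, and all cycles now have length at least $g$. However, the AF has grown by a factor of about $g$, so the share of problematic arguments has dropped by the same factor.
\end{example}

We show that the expectation is wrong for cycle lengths up to the order of $\log n$, and right slightly above it. Below this threshold, forbidding short cycles excludes no behaviour of the ranking at all. Our contributions are the following.
\begin{itemize}
\item We prove a \emph{normal form theorem} (Theorem~\ref{thm:main}). Every AF of size $m\ge2$ can be translated into an AF with $O(m+mg/\log m)$ arguments and no cycle shorter than $g$. Up to projection on the original arguments, the translation preserves the stable extensions and the exact number of violations of every set. For $g=O(\log m)$, the size grows only by a constant factor.
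\item We show that this size is optimal up to a factor $O(\log\log m)$ (Corollary~\ref{cor:optimal}). We also show that nothing can be gained over Example~\ref{ex:subdivide} if the inclusion order of the complete extensions has to be preserved.
\item We determine, up to a doubly logarithmic factor, how many violations the best set can have in an AF with $n$ arguments and no odd cycle shorter than $g\le n/4$ (Theorem~\ref{thm:worst}). The answer is linear in $n$ for $g=O(\log n)$ and sublinear for $g=\omega(\log n\log\log n)$.
\item We show that the same two regimes separate the hard from the easier cases, both for additive approximation of the number of violations and, under the Exponential Time Hypothesis, for subexponential credulous reasoning (Theorem~\ref{thm:hard} and Proposition~\ref{prop:easy}).
\end{itemize}

The paper is organised as follows. Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:close} defines closeness to stability. Section~\ref{sec:blocks} develops the building blocks, which are assembled into the normal form in Section~\ref{sec:normal}. Section~\ref{sec:limits} gives the nearly matching bounds, and Section~\ref{sec:complexity} treats complexity. We turn to related work in Section~\ref{sec:related} and close with Section~\ref{sec:conclusion}. All proofs are in the appendix.

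\section{Preliminaries}\label{sec:prelim}

\begin{definition}
An \emph{argumentation framework} is a pair $F=(A,R)$ with a finite set $A$ of arguments and a set $R\subseteq A\times A$ of attacks. Its \emph{size} is $\|F\|=|A|+|R|$.
\end{definition}

For $E\subseteq A$, let $E^+$ be the set of arguments attacked by a member of $E$. For $X\subseteq A$, let $F-X$ be the AF induced by $A\setminus X$. The \emph{girth} of $F$ is the length of a shortest cycle, and its \emph{odd girth} is the length of a shortest odd cycle. Both are $\infty$ if there is no such cycle. A self-attack is a cycle of length one. We write $\log$ for the binary logarithm. Constants are absolute unless we say otherwise.

\subsection{Extension Semantics}

A set $E$ \emph{defends} an argument if all attackers of that argument are in $E^+$.

\begin{definition}
A set $E\subseteq A$ is \emph{conflict-free} if $E\cap E^+=\emptyset$. A conflict-free set is \emph{admissible} (\ad) if it defends its members, \emph{complete} (\co) if its members are exactly the arguments it defends, and \emph{stable} (\st) if $E^+=A\setminus E$. A complete extension is \emph{preferred} (\pr) if $E$ is $\subseteq$-maximal among the complete extensions, and \emph{semi-stable} (\sst) if $E\cup E^+$ is.
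\end{definition}

We write $\sigma(F)$ for the set of $\sigma$-extensions. An argument is \emph{credulously accepted} under $\sigma$ if it lies in some $\sigma$-extension. A stable extension is an extension under all five semantics, and an extension under any of them is admissible. By Richardson's theorem \cite{richardson}, an AF without odd cycles has a stable extension.

\subsection{Extension-ranking Semantics}

An \emph{extension-ranking semantics} $\tau$ assigns to every AF $F$ a preorder $\sqsupseteq^\tau_F$ on $2^A$ \cite{skiba25}. We read $E\sqsupseteq^\tau_F E'$ as ``$E$ is at least as plausible as $E'$''. Skiba et al.\ build such rankings from simple measures, two of which describe the ways in which a set can fail to be stable.

\begin{definition}[\cite{skiba25}]
For $E\subseteq A$, let
\[
\CF_F(E)=R\cap(E\times E)\qquad\text{and}\qquad \UA_F(E)=A\setminus(E\cup E^+).
\]
\end{definition}

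\section{Closeness to Stability}\label{sec:close}

We aggregate the two measures by adding their cardinalities.

\begin{definition}
The number of \emph{violations} of $E\subseteq A$ is
\[
\viol_F(E)=|\CF_F(E)|+|\UA_F(E)|.
\]
The \emph{violation ranking} is given by $E\sqsupseteq^{\viol}_F E'$ iff $\viol_F(E)\le\viol_F(E')$. The \emph{defect} of $F$ is $\dft(F)=\min_{E\subseteq A}\viol_F(E)$.
\end{definition}

Thus $\dft(F)=0$ iff $F$ has a stable extension. We also consider the lexicographic ranking $\sqsupseteq^{\lex}_F$, which prefers fewer conflicts and breaks ties by preferring fewer unattacked arguments. A lower bound on the defect applies to the best sets of every ranking, since it applies to all sets.

\begin{example}
Let $F_1$ have the attacks $(a,b)$, $(b,c)$, $(c,a)$ and $(c,d)$. The set $\{a\}$ leaves $c$ and $d$ unattacked and has two violations. The set $\{c\}$ leaves only $b$ unattacked, and $\{b,c\}$ has one conflict and no other violation. There is no stable extension, so $\dft(F_1)=1$. The sets $\{c\}$ and $\{b,c\}$ tie in the violation ranking, while the lexicographic ranking prefers $\{c\}$.
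\end{example}

Skiba et al.\ suggest that the rank of a set should reflect how hard it is to enforce. For the violation ranking this is exactly true. The first item below is the familiar reason why strict enforcement under the stable semantics is tractable \cite{wallner}.

\begin{proposition}\label{prop:repair}
Let $F=(A,R)$ be an AF.
\begin{enumerate}
\item For $E\neq\emptyset$, $\viol_F(E)$ is the least number of additions and deletions of attacks that make $E$ stable.
\item If $E\in\st(F-X)$, then $E$ is conflict-free in $F$ and $\UA_F(E)\subseteq X$. In particular, $\dft(F)\le|X|$.
\end{enumerate}
\end{proposition}

Our lower bounds on the defect are therefore also lower bounds on the cost of repairing an AF, either by changing attacks or by deleting arguments.

\section{Building Blocks}\label{sec:blocks}

In an AF, a pair of mutually attacking arguments expresses a free choice, and a self-attack expresses a penalty. We need many independent choices and penalties, at constant cost each, without any short cycle. We first build them as Boolean equations.

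\subsection{From Equations to Frameworks}

A \emph{formula} is a tree of NOR gates with at most two inputs each, whose leaves are variables. A gate without inputs has value $1$, and a gate with one input is a negation. The size of a formula is its number of gates and leaves. Conjunctions and disjunctions have formulas of linear size, and a sum modulo $2$ of boundedly many variables has a formula of constant size.

\begin{definition}
An \emph{equation system} $S$ consists of a finite set $Z$ of variables and one equation $z=\varphi_z$ for each $z\in Z$, where $\varphi_z$ is a formula over $Z$. Its size is the total size of the formulas. Its \emph{dependency graph} has an edge from $y$ to $z$ if $y$ occurs in $\varphi_z$. For $\alpha\colon Z\to\{0,1\}$, let $\err_S(\alpha)$ be the number of equations that $\alpha$ violates. We call $\alpha$ \emph{cautious} if $\alpha(z)\le\varphi_z(\alpha)$ for all $z$.
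\end{definition}

\begin{definition}
For an integer $t\ge1$, the AF $F_t(S)$ is obtained as follows. Put $2t$ negations on top of every formula $\varphi_z$. Take one argument for each gate, and name the topmost gate of the tree for $z$ by $z$. Every gate is attacked by its inputs, where a leaf $y$ stands for the argument $y$.
\end{definition}

\begin{example}
For $t=1$, the equation $z=z$ becomes a pair of mutually attacking arguments, and the equation $z=\neg z$ becomes a cycle of length three.
\end{example}

\begin{lemma}\label{lem:compile}
Let $S$ have size $s$, and let its dependency graph have girth at least $\ell$. Then $G=F_t(S)$ has at most $s+2t|Z|$ arguments, each with at most two attackers, and girth at least $2t\ell$. Moreover:
\begin{enumerate}
\item If $E$ is any set of arguments and $\alpha$ is the indicator of $E\cap Z$, then $\viol_G(E)\ge\err_S(\alpha)$.
\item Every cautious $\alpha$ determines a conflict-free set $E_\alpha$ such that $\alpha$ is the indicator of $E_\alpha\cap Z$ and $\viol_G(E_\alpha)=\err_S(\alpha)$.
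\item The map $\alpha\mapsto E_\alpha$ is a bijection from the solutions of $S$ to $\st(G)$.
\end{enumerate}
\end{lemma}

\subsection{Non-backtracking Equations}

Our equations live on an undirected graph $H=(V,L)$. For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one end in $U$. The next lemma is a direct consequence of the existence of Ramanujan graphs \cite{lps}.

\begin{lemma}\label{lem:graph}
For every $m\ge2$, one can construct in time polynomial in $m$ a simple $14$-regular graph $H=(V,L)$ and a matching $M\subseteq L$ with $m$ edges such that $|V|=O(m)$, the girth of $H$ is at least $\frac16\log m$, and
\begin{equation}\label{eq:cut}
|\partial U\cap M|<|\partial U\setminus M|\qquad\text{for all }\emptyset\neq U\subsetneq V.
\end{equation}
\end{lemma}

\begin{definition}
Let $D$ be the set of \emph{darts} of $H$, that is, of ordered pairs $uv$ with $\{u,v\}\in L$. For $x\in\mathbb F_2^D$, define $Bx\in\mathbb F_2^D$ by
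\[
(Bx)_{uv}=\sum_{w:\ \{w,u\}\in L,\ w\neq v}x_{wu}.
\]
Choose one dart on each edge of $M$, and call these darts $d_1,\dots,d_m$. For $c\in\mathbb F_2^m$, let $b(c)\in\mathbb F_2^D$ have the entry $c_j$ at $d_j$ and the entry $0$ elsewhere.
\end{definition}

The equation for the dart $uv$ does not mention the reverse dart $vu$. This is why the dependency graph of $x=Bx$ has no short cycles. Nevertheless, the equations for $uv$ and $vu$ are strongly related, because they contain the same sum $x_{uv}+x_{vu}$ once $x_{vu}$, respectively $x_{uv}$, is added to both sides. The following lemma exploits this. We write $|c|$ for the number of non-zero entries of a vector $c$.

\begin{lemma}\label{lem:gadget}
Let $H$ and $M$ be as in Lemma~\ref{lem:graph}.
\begin{enumerate}
\item The dependency graph of the system $x=Bx$ has girth at least $\frac16\log m$.
\item \emph{(Free choices.)} One can compute in polynomial time a set of darts $P\subseteq D\setminus\{d_1,\dots,d_m\}$ with the following property. For every $c\in\mathbb F_2^m$, exactly one solution of $x=Bx$ vanishes on $P$ and satisfies $x_{d_j}=c_j$ for all $j$.
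\item \emph{(Penalties.)} For every $c\in\mathbb F_2^m$, every $y\in\mathbb F_2^D$ violates at least $|c|$ equations of the system $y=By+b(c)$.
\end{enumerate}
\end{lemma}

With $O(m)$ equations, we thus obtain the effect of $m$ pairs of mutually attacking arguments, or of $m$ self-attacks that can be switched on individually. Disjoint cycles of the same length would need $\Omega(m\log m)$ arguments for this.

\section{A Normal Form without Short Cycles}\label{sec:normal}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is a constant $C\geq 1$ with the following property. Given an AF $F=(A,R)$ of size $m\ge2$ and an integer $g\ge1$, one can construct, in time polynomial in $m$ and $g$, an AF $F^*=(A^*,R^*)$ with $A\subseteq A^*$ such that:
\begin{enumerate}
\item $F^*$ has girth at least $g$, every argument has at most two attackers, and
\[
|A^*|\le C\,m\Big(1+\frac{g}{\log m}\Big).
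\]
\item Every $E'\subseteq A^*$ satisfies $\viol_{F^*}(E')\ge\viol_F(E'\cap A)$.
\item Every $E\subseteq A$ extends to a conflict-free set $E^*\subseteq A^*$ with $E^*\cap A=E$ and $\viol_{F^*}(E^*)=\viol_F(E)$.
\item The map $E\mapsto E^*$ is a bijection from $\st(F)$ to $\st(F^*)$.
\end{enumerate}
\end{theorem}

In particular, $\dft(F^*)=\dft(F)$. Since the whole ranking is preserved, and not only its top, so is decision-making under constraints, which is a main motivation for extension rankings in \cite{skiba25}.

\begin{corollary}\label{cor:constraints}
Let $\emptyset\ne\mathcal C\subseteq2^A$ and $\tau\in\{\viol,\lex\}$. Consider the sets that are best under $\sqsupseteq^\tau_{F^*}$ among all $E'\subseteq A^*$ with $E'\cap A\in\mathcal C$. Their intersections with $A$ are exactly the best members of $\mathcal C$ under $\sqsupseteq^{\viol}_F$.
\end{corollary}

The construction works for any ranking that counts Boolean conditions. Let $\psi_1,\dots,\psi_p$ be formulas over $A=\{a_1,\dots,a_n\}$. For $E\subseteq A$, let $\cost(E)$ be the number of indices $j$ for which $\psi_j$ is true under the indicator of $E$. Let $m\ge2$ be at least $n$ plus the total size of the formulas. Take $H$, $M$ and $P$ from Section~\ref{sec:blocks}, and put
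\[
P'=P\cup\{d_{n+1},\dots,d_m\},\qquad \ell=\lceil\tfrac16\log m\rceil.
\]
The system $S$ consists of the following five layers, where $c=(c_1,\dots,c_p)$ is padded with zeros to length $m$:
\begin{align}
x_d&=(Bx)_d &&(d\in D),\label{eq:x}\\
a_i&=x_{d_i} &&(1\le i\le n),\label{eq:a}\\
c_j&=\psi_j(a_1,\dots,a_n) &&(1\le j\le p),\label{eq:c}\\
y_d&=(By)_d+b(c)_d &&(d\in D),\label{eq:y}\\
w_1&=\neg w_\ell\wedge\Big(\bigvee_{d\in P'}x_d\vee\bigvee_{d\in D}y_d\Big),\quad w_{i+1}=w_i &&(1\le i<\ell).\label{eq:w}
\end{align}
The first two layers choose a set, the third evaluates the conditions, and the fourth charges one violation for each condition that holds. The last layer only serves to make the solution for a given set unique. No layer depends on a later one.

\begin{proposition}\label{prop:general}
For an integer $g\ge1$, let $t=\lceil3g/\log m\rceil$ and $F^*=F_t(S)$. Then $F^*$ has the four properties in Theorem~\ref{thm:main}, with $\cost$ in place of $\viol_F$ and $\{E\subseteq A\mid\cost(E)=0\}$ in place of $\st(F)$.
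\end{proposition}

Theorem~\ref{thm:main} follows by taking one condition for each attack and one for each argument.

\section{Limits of the Normal Form and the Worst-case Defect}\label{sec:limits}

Next, we show that cycles cannot be stretched much further at constant cost. The part of the following statement about all cycles is due to Seymour \cite{seymour}. The part about odd cycles follows from his method and a parity argument.

\begin{proposition}\label{prop:cut}
Let $g\ge1$, $n\ge4g$ and $k=n/g$. If $F$ has at most $n$ arguments and odd girth at least $g$, one can find in polynomial time a set $X$ of $O(k\log k\log\log k)$ arguments that meets every odd cycle. If $F$ has girth at least $g$, then $X$ can be chosen to meet every cycle.
\end{proposition}

Together with the normal form, this determines how far from stable the best set can be, up to a doubly logarithmic factor.

\begin{theorem}\label{thm:worst}
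For integers $g\ge1$ and $n\ge4g$, let $k=n/g$, and let $\Delta(n,g)$ be the largest defect of an AF with at most $n$ arguments and odd girth at least $g$. There are constants $C_1,C_2>0$ such that
\[
C_1\min\{n,\ k\log k\}\ \le\ \Delta(n,g)\ \le\ C_2\min\{n,\ k\log k\log\log k\}.
\]
The lower bound is witnessed by AFs of girth at least $g$ in which every argument has at most two attackers. The upper bound is witnessed by conflict-free sets.
\end{theorem}

\begin{example}
Let $F$ consist of $m$ unconnected self-attacking arguments, so that every set has exactly $m$ violations. For $g=\lceil\log m\rceil$, the AF $F^*$ has $n=\Theta(m)$ arguments. Any fewer than $\log m$ of them induce an acyclic framework, and there are only $O(n/\log n)$ disjoint cycles. Yet $\Omega(n)$ attacks must be changed, or $\Omega(n)$ arguments deleted, before a stable extension appears. The estimate $n/g$ from Example~\ref{ex:ring} thus fails by an unbounded factor.
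\end{example}

The same example shows that Theorem~\ref{thm:main} is nearly optimal, even if only the defect has to be preserved.

\begin{corollary}\label{cor:optimal}
For all sufficiently large $m$, every AF with odd girth at least $g$ and defect at least $m$ has $\Omega\big(m+mg/(\log m\log\log m)\big)$ arguments.
\end{corollary}

It is essential that we work with the stable semantics. The following observation adapts a lemma of Aracena et al.\ \cite[Lemma~3]{ars} on Boolean networks.

\begin{proposition}\label{prop:chain}
An AF with girth at least $g$ and a chain $E_0\subsetneq\dots\subsetneq E_m$ of complete extensions has at least $mg$ arguments.
\end{proposition}

An AF made of $m$ unconnected pairs of mutually attacking arguments has such a chain. Hence, if the inclusion order of the complete extensions must be preserved, the growth in Example~\ref{ex:subdivide} is unavoidable.

\section{Computational Complexity}\label{sec:complexity}

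The normal form preserves size up to a constant factor and violations exactly. It therefore transfers both inapproximability results and exponential lower bounds. For $K\ge1$, let $\mathcal G_K$ be the class of AFs in which every argument has at most two attackers and the girth is at least $K\log n$, where $n$ is the number of arguments. We write ETH for the Exponential Time Hypothesis \cite{ipz}.

\begin{theorem}\label{thm:hard}
Fix $K\ge1$.
\begin{enumerate}
\item There is an $\varepsilon>0$, depending on $K$, such that it is NP-hard to distinguish the AFs in $\mathcal G_K$ that have a stable extension from those with defect at least $\varepsilon n$.
\item Under ETH, no algorithm with running time $2^{o(n)}$ decides on $\mathcal G_K$ whether a stable extension exists. The same holds for credulous acceptance under each of $\ad$, $\co$, $\pr$, $\st$ and $\sst$.
\end{enumerate}
\end{theorem}

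Both statements fail when the cycles are required to be slightly longer.

\begin{proposition}\label{prop:easy}
Let $g(n)=\omega(\log n\log\log n)$. On AFs with $n$ arguments and girth at least $g(n)$, a conflict-free set with $o(n)$ violations can be found in polynomial time, and all complete, preferred, stable and semi-stable extensions can be listed in time $2^{o(n)}$.
\end{proposition}

Table~\ref{tab:summary} compares the two regimes.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
Lower bound on the girth & $K\log n$ & $\omega(\log n\log\log n)$\\
\hline
worst-case defect & $\Theta(n)$ & $o(n)$\\
defect within error $\varepsilon n$ & NP-hard for some $\varepsilon>0$ & in P for all $\varepsilon>0$\\
existence of a stable extension & not in $2^{o(n)}$ (ETH) & in $2^{o(n)}$\\
credulous acceptance & not in $2^{o(n)}$ (ETH) & in $2^{o(n)}$\\
\hline
\end{tabular}
\caption{AFs with $n$ arguments and no short cycles. The constant $K\ge1$ is arbitrary.}
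\label{tab:summary}
\end{table}

\section{Related Work}\label{sec:related}

Extension rankings and the measures $\CF$ and $\UA$ are due to Skiba et al.\ \cite{skiba21,skiba25}, who evaluate rankings by means of principles. Bengel et al.\ \cite{bengel} use them to rank individual arguments. The number of changes needed to obtain an extension is studied under the names of enforcement \cite{wallner} and repair \cite{ulbricht}. These works define and compute notions of closeness, whereas we ask which values closeness can take when the cycles are restricted.

Odd cycles have been a concern since Dung's paper \cite{dung}, and they motivated several alternative semantics, for example those of Baroni et al.\ \cite{baroni}. Zhang and Liu \cite{zhang} give recent sufficient conditions for the existence of stable extensions. In graph theory, stable extensions are known as kernels, and Hoekstra-Mendoza et al.\ \cite{hoekstra} bound the number of subdivisions needed to obtain one in terms of the number of cycles. Directed odd cycles can be covered by a number of vertices that depends only on the size of a largest half-integral packing \cite{kkkx}. By Proposition~\ref{prop:repair}, this also bounds the defect.

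A lower bound on the size of such covers does not bound the defect, because an AF can have a stable extension in spite of many odd cycles. Seymour \cite{seymour} gives digraphs in which the smallest feedback vertex set exceeds the number of disjoint cycles by a logarithmic factor. Theorem~\ref{thm:worst} shows that the same gap occurs for the defect, which is a smaller quantity. Its upper bound is an application of Seymour's region-growing method.

Translations between AFs with auxiliary arguments were studied by Dvo\v r\'ak and Woltran \cite{dw}. Dunne \cite{dunne} shows that reasoning remains hard under several graph-theoretic restrictions, and Dvo\v r\'ak et al.\ \cite{dos} give algorithms that branch on a set of arguments meeting all cycles. We use the latter idea in Proposition~\ref{prop:easy}. NP-hardness of exact reasoning on AFs of large girth already follows from Example~\ref{ex:subdivide}. That reduction loses a factor $g$, so it gives neither statement of Theorem~\ref{thm:hard}.

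The closest technical work concerns Boolean networks, that is, equation systems with arbitrary right-hand sides. The least number of violated equations appears there in hat guessing games \cite{butler} and as \emph{instability} \cite{gadouleau}, and the number of solutions is related to cycle packings in \cite{ars}. Gadouleau and Riis \cite{gr} construct linear networks with large girth and very many solutions by means of graph products, whose degrees grow with the girth. For a translation of linear size we need bounded degree, logarithmic girth, and control over individual choices and penalties. The operator $B$ that provides this is Hashimoto's non-backtracking matrix \cite{hashimoto}. That the cycle space of a graph yields fixed vectors of this matrix is known from the Ihara--Bass formula \cite{bass}. Using expansion to keep violations from being hidden goes back to Papadimitriou and Yannakakis \cite{py}. To our knowledge, the normal form and the lower bounds derived from it are new.

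\section{Conclusion}\label{sec:conclusion}

We have shown that, as far as closeness to stability is concerned, AFs without cycles of less than logarithmic length are as expressive as arbitrary AFs of the same size, up to a constant factor. The failure of the stable semantics can thus be extensive without being visible on any short cycle. An estimate of closeness that inspects only short cycles cannot be reliable in general. Slightly above logarithmic length, Richardson's theorem becomes robust and the best sets are almost stable.

Three questions remain open. First, we have not closed the doubly logarithmic gap in Theorem~\ref{thm:worst}. Second, our frameworks do contain short cycles if the direction of the attacks is ignored, and we do not know whether these are needed for a linear defect. Third, the defect is not bounded by a linear function of the number of disjoint odd cycles, but we do not know whether it is bounded by any function of this number.

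\appendix

\section{Technical Proofs of Section \ref{sec:close}}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
1. Every attack in $\CF_F(E)$ must be deleted, and every argument in $\UA_F(E)$ must receive a new attack from $E$. These changes are distinct, they are possible because $E\neq\emptyset$, and together they make $E$ stable.

2. The attacks inside $E$ are the same in $F$ and in $F-X$, and $E$ attacks every argument outside $E\cup X$.
\end{proof}

\section{Technical Proofs of Section \ref{sec:blocks}}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
The number of arguments and of attackers is immediate. Every attack leads either from a gate to its parent in the same tree, or from a root $y\in Z$ to a gate in the tree of some $z$ with $y$ in $\varphi_z$. The roots on a cycle of $G$ therefore form a cycle of the dependency graph, so there are at least $\ell$ of them. In each of their trees, the cycle passes through all $2t$ added negations. Its length is thus at least $2t\ell$.

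Call an argument $v$ \emph{correct} for $E$ if $v\in E$ holds exactly when $v\notin E^+$. Equivalently, the indicator of $E$ at $v$ is the NOR of its values at the attackers of $v$. A set is stable iff all arguments are correct for it.

1. An incorrect argument belongs to $\UA_G(E)$ or is the target of a conflict. Hence there are at most $\viol_G(E)$ incorrect arguments. If all gates in the tree of $z$ are correct, then $\alpha(z)=\varphi_z(\alpha)$. So the tree of every violated equation contains an incorrect gate, and these trees are disjoint.

2. Evaluating the trees from the leaves upwards shows that exactly one set $E_\alpha$ agrees with $\alpha$ on $Z$ and makes all arguments outside $Z$ correct. A root $z$ is unattacked by $E_\alpha$ iff $\varphi_z(\alpha)=1$. Since $\alpha$ is cautious, no member of $E_\alpha$ is attacked by $E_\alpha$. Moreover, $\UA_G(E_\alpha)$ consists of the $z$ with $\alpha(z)=0$ and $\varphi_z(\alpha)=1$, which are exactly the violated equations.

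3. A solution $\alpha$ is cautious, so $E_\alpha$ is stable by item 2. Conversely, let $E$ be stable and let $\alpha$ be the indicator of $E\cap Z$. Then $\alpha$ is a solution by item 1, and $E=E_\alpha$ by the uniqueness of $E_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
We use the following case of the theorem of Lubotzky, Phillips and Sarnak \cite{lps}. For every prime $q>13$ with $q\equiv1\pmod4$, there is a connected simple $14$-regular graph, constructible in time polynomial in $q$, with $q(q^2-1)$ or $q(q^2-1)/2$ vertices, girth at least $2\log_{13}q$, and second largest adjacency eigenvalue $\lambda_2\le2\sqrt{13}<8$.

Let $q$ be the least such prime with $q\ge3m^{1/3}$, and let $H$ be the corresponding graph. By the prime number theorem for arithmetic progressions, $q=O(m^{1/3})$. Hence $9m\le q^3/3\le|V|=O(m)$. The girth is at least $\frac23\log_{13}m\ge\frac16\log m$.

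The graph has $7|V|$ edges, and each edge shares a vertex with at most $27$ edges, including itself. A maximal matching therefore has at least $7|V|/27\ge m$ edges. Let $M$ consist of $m$ of them.

Since $\partial U=\partial(V\setminus U)$, it suffices to prove \eqref{eq:cut} for $0<|U|\le|V|/2$. The spectral bound on edge expansion \cite{hlw} gives $|\partial U|\ge\frac12(14-\lambda_2)|U|\ge3|U|$. As $M$ is a matching, $|\partial U\cap M|\le|U|$. So $|\partial U\setminus M|\ge2|U|>|\partial U\cap M|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
All sums of entries of vectors are taken modulo $2$.

1. A cycle of length $i$ in the dependency graph is a closed walk of length $i$ in $H$ that never immediately reverses an edge. The part of this walk up to the first repetition of a vertex contains a cycle of $H$ of length at most $i$.

2. By \eqref{eq:cut}, every non-trivial cut contains an edge outside $M$, so $(V,L\setminus M)$ is connected. Hence, for each $j$, there is a cycle $Q_j$ of $H$ whose only edge in $M$ is the edge of $d_j$. Put $x^{(j)}_{uv}=x^{(j)}_{vu}=1$ if $\{u,v\}\in Q_j$, and let all other entries be $0$. Every vertex has even degree in $Q_j$, so
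\[
(Bx^{(j)})_{uv}=x^{(j)}_{vu}+\sum_{w:\ \{w,u\}\in L}x^{(j)}_{wu}=x^{(j)}_{vu}=x^{(j)}_{uv}.
\]
Thus $x^{(j)}$ lies in the vector space $W=\{x\mid x=Bx\}$, and $x^{(j)}_{d_i}=1$ iff $i=j$. It follows that the coordinates at $d_1,\dots,d_m$ are linearly independent as functionals on $W$. The coordinates at all darts span the dual space of $W$. By Gaussian elimination, we find a set $P$ of further darts whose coordinates complete the former ones to a basis. Restriction to $\{d_1,\dots,d_m\}\cup P$ is then a bijection from $W$ to the set of all vectors on these darts.

3. Write $b=b(c)$ and $r=y+By+b$. The violated equations are the non-zero entries of $r$. For $u\in V$, let $s_u=\sum_{w:\{w,u\}\in L}y_{wu}$. Then $(By)_{uv}=s_u+y_{vu}$, and so
\[
r_{uv}=(y_{uv}+y_{vu})+s_u+b_{uv}.
\]
Adding the same identity for the reverse dart gives
\[
r_{uv}+r_{vu}=(s_u+s_v)+(b_{uv}+b_{vu}).
\]
Let $U=\{u\mid s_u=1\}$, and let $T\subseteq M$ be the set of edges of those darts $d_j$ for which $c_j=1$. The right-hand side equals $1$ exactly for the edges in the symmetric difference $\partial U\mathbin\triangle T$. Each of these edges carries a dart at which $r$ is non-zero. Therefore
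\[
|r|\ \ge\ |\partial U\mathbin\triangle T|\ \ge\ |\partial U\setminus M|+|T|-|\partial U\cap M|\ \ge\ |T|=|c|.
\]
The last inequality follows from \eqref{eq:cut}, and it is trivial if $U=\emptyset$ or $U=V$.
\end{proof}

\section{Technical Proofs of Section \ref{sec:normal}}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Note that $n,p\le m$, so the system is well defined. It can be computed in polynomial time. We verify the four properties in turn.

1. There are $O(m)$ darts, and each equation in \eqref{eq:x} and \eqref{eq:y} has constant size. The other layers have total size $O(m)$. So $S$ has size $O(m)$ and $O(m)$ variables. Since no layer depends on a later one, every cycle of the dependency graph lies in a single layer. Layers \eqref{eq:a} and \eqref{eq:c} contain no cycle. The cycles in layers \eqref{eq:x} and \eqref{eq:y} have length at least $\frac16\log m$ by Lemma~\ref{lem:gadget}(1), and the only cycle in layer \eqref{eq:w} has length $\ell$. By Lemma~\ref{lem:compile}, $F^*$ has girth at least $2t\cdot\frac16\log m\ge g$. It has $O(m+tm)=O(m+mg/\log m)$ arguments, each with at most two attackers.

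2. Let $\alpha$ be the indicator of $E'$ on the variables of $S$, and let $E=E'\cap A$. Let $I$ be the set of indices $j$ for which $\psi_j$ is true under $E$, and let $J=\{j\mid\alpha(c_j)=1\}$. Each $j\in I\setminus J$ gives a violated equation in \eqref{eq:c}. By Lemma~\ref{lem:gadget}(3), at least $|J|$ equations in \eqref{eq:y} are violated. Lemma~\ref{lem:compile}(1) now yields
\[
\viol_{F^*}(E')\ \ge\ \err_S(\alpha)\ \ge\ |I\setminus J|+|J|\ \ge\ |I|=\cost(E).
\]

3. Given $E\subseteq A$, define an assignment $\alpha_E$ as follows. On $A$, it is the indicator of $E$. On the variables $x_d$, it is the unique solution of $x=Bx$ that vanishes on $P'$ and satisfies $x_{d_i}=\alpha_E(a_i)$ for $i\le n$. This solution is provided by Lemma~\ref{lem:gadget}(2). All variables $c_j$, $y_d$ and $w_i$ are set to $0$.

Then all equations outside \eqref{eq:c} hold. The equation for $c_j$ is violated iff $\psi_j$ is true under $E$, in which case its left-hand side is $0$ and its right-hand side is $1$. So $\alpha_E$ is cautious and $\err_S(\alpha_E)=\cost(E)$. By Lemma~\ref{lem:compile}(2), the set $E^*=E_{\alpha_E}$ has the required properties.

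4. If $\cost(E)=0$, then $E^*$ is stable by item 3. The map is injective because $E^*\cap A=E$. For surjectivity, by Lemma~\ref{lem:compile}(3), it suffices to show that every solution $\alpha$ of $S$ equals $\alpha_E$ for some $E$ of cost $0$.

Under $\alpha$, all $w_i$ are equal. The equation for $w_1$ then forces this common value to be $0$, and it also forces the disjunction in \eqref{eq:w} to be false. So $x$ vanishes on $P'$ and $y=0$. By \eqref{eq:y}, we obtain $c=0$. Let $E=\{a\in A\mid\alpha(a)=1\}$. Then $\cost(E)=0$ by \eqref{eq:c}. Finally, \eqref{eq:x}, \eqref{eq:a} and the uniqueness in Lemma~\ref{lem:gadget}(2) give $\alpha=\alpha_E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the formula $a\wedge a'$ for each attack $(a,a')\in R$, and the formula
\[
\neg\Big(a\vee\bigvee_{(a',a)\in R}a'\Big)
\]
for each argument $a\in A$. Under the indicator of $E$, the first is true iff $(a,a')\in\CF_F(E)$, and the second is true iff $a\in\UA_F(E)$. Hence $\cost=\viol_F$. The total size of the formulas is $O(\|F\|)$. Apply Proposition~\ref{prop:general} with a suitable constant multiple of $\|F\|$ as the parameter $m$.
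\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constraints}]
Let $\mu=\min_{E\in\mathcal C}\viol_F(E)$. By Theorem~\ref{thm:main}(2), every $E'$ with $E'\cap A\in\mathcal C$ has at least $\mu$ violations. If $E\in\mathcal C$ attains $\mu$, then $E^*$ is conflict-free and has exactly $\mu$ violations, so it is a best set under both rankings. Consequently, every best set $E'$ under either ranking has exactly $\mu$ violations. Then $\viol_F(E'\cap A)\le\mu$, so $E'\cap A$ is a best member of $\mathcal C$.
\end{proof}

\section{Technical Proofs of Section \ref{sec:limits}}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
We treat odd cycles and indicate the one change needed for all cycles. If $g<16$, then $n<16k$ and we take $X=A$. Otherwise, put
\[
r=\lfloor g/16\rfloor\ge g/32,\qquad Y=\ln(n/r),\qquad \beta=\frac2r\ln(2Y).
\]
Since $\ln 64\le Y\le\ln(32k)$, we have $\beta nY=O(k\log k\log\log k)$. So it suffices to find $X$ with $|X|\le\beta nY$. If $\beta Y>1$, we again take $X=A$. Assume from now on that $\beta Y\le1$.

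Let $\Phi(h)=\beta h\max\{0,\ln(h/r)\}$. We prove by induction on $h$ that every induced subframework $G$ with $h\geq 1$ arguments has a set of at most $\Phi(h)$ arguments meeting all its odd cycles. This is trivial if $G$ has no odd cycle. If $G$ is not strongly connected, we apply the induction hypothesis to its strongly connected components and use that $\Phi(h)/h$ is non-decreasing. So let $G$ be strongly connected with an odd cycle, and let $\delta(u,v)$ denote the directed distance in $G$.

\emph{Step 1: some distance is at least $(g-1)/2$.}
Suppose not, and fix an argument $o$. For every attack $(u,v)$ in $G$, there are closed walks of lengths $\delta(o,u)+1+\delta(v,o)$ and $\delta(o,v)+\delta(v,o)$, both less than $g$. A closed walk of odd length contains an odd cycle that is no longer than the walk. So both lengths are even, and $\delta(o,v)\equiv\delta(o,u)+1\pmod 2$. Then $G$ has no odd cycle, which is a contradiction. (In the version for all cycles, any attack $(u,v)$ of $G$ satisfies $\delta(v,u)\ge g-1$. The rest of the proof is unchanged.)

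\emph{Step 2: a cheap layer.}
By Step 1, there is an argument $s$ whose distance layers $L_i=\{v\mid\delta(s,v)=i\}$ are non-empty for all $i\le4r$. The two \emph{sides} of $L_i$ are the union $L_{<i}$ of the earlier layers and the union $L_{>i}$ of the later layers. No attack leads from $L_{<i}$ to $L_{>i}$, so a cycle that avoids $L_i$ lies in one side.

One of the sets $L_{<2r}$ and $L_{>2r}$ has at most $h/2$ elements. For $0\le j\le r$, put $N_j=L_{<r+j}$ in the first case and $N_j=L_{>3r-j}$ in the second. In both cases $r\le|N_j|\le h/2$, and for $j<r$ the set $N_{j+1}\setminus N_j$ is a layer that has $N_j$ as one of its sides. Let $\eta_j=\ln(h/|N_j|)$, so that $\ln2\le\eta_j\le Y$.

We claim that $|N_{j+1}\setminus N_j|\le\beta|N_j|\eta_j$ for some $j<r$. Otherwise, since $\ln(1+z)\ge z/2$ for $0\le z\le1$, we would have
\[
\eta_{j+1}<\eta_j-\ln(1+\beta\eta_j)\le(1-\beta/2)\,\eta_j
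\]
for all $j<r$. This gives $\eta_r<Ye^{-\beta r/2}=1/2<\ln2$, which is a contradiction.

\emph{Step 3: recursion.}
Take the layer found in Step 2, and apply the induction hypothesis to its two sides. Let their sizes be $h_1=|N_j|\ge r$ and $h_2$. The layer and the two sets obtained meet all odd cycles of $G$, and their total size is at most
\[
\beta h_1\ln\frac h{h_1}+\beta h_1\ln\frac{h_1}r+\beta h_2\ln\frac hr=\beta(h_1+h_2)\ln\frac hr\le\Phi(h).
\]
This completes the induction, and $\Phi(n)=\beta nY$. Each step takes polynomial time and recurses on disjoint proper subsets, so the whole procedure is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
For the upper bound, the empty set is conflict-free and has at most $n$ violations. Moreover, for the set $X$ from Proposition~\ref{prop:cut}, the AF $F-X$ has a stable extension by Richardson's theorem. By Proposition~\ref{prop:repair}(2), this extension is conflict-free in $F$ and has at most $|X|$ violations.

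For the lower bound, let $\mu=\min\{n,k\log k\}$, so that $\mu\ge k$. Let $m=\lfloor\mu/(8C)\rfloor$, where $C$ is the constant from Theorem~\ref{thm:main}. There is a constant $k_0\ge4$ such that $k\ge k_0$ implies $m\ge\sqrt k$ and $m\ge\mu/(16C)$.

Suppose that $k\ge k_0$, and let $F$ consist of $m$ unconnected self-attacking arguments. Then $\|F\|=2m$ and $\dft(F)=m$. The AF $F^*$ has girth at least $g$, at most two attackers per argument, and defect $m$. Its number of arguments is at most
\[
2Cm+\frac{2Cmg}{\log m}\ \le\ \frac n4+\frac{g\,k\log k}{4\cdot\frac12\log k}\ =\ \frac{3n}4 .
\]
Hence $\Delta(n,g)\ge\mu/(16C)$. If $k<k_0$, take a single odd cycle of length $g$ or $g+1$. It has no stable extension, so its defect is at least $1\ge\mu/(k_0\log k_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Let the AF have $n$ arguments, and put $k=n/g$. The empty set has $n$ violations, so $n\ge m$. If $k<4$, then Theorem~\ref{thm:worst}, applied with $4g$ in place of $n$, bounds $m$ by a constant. So $k\ge4$ for large $m$. If $k\ge m$, then $n\ge mg$. Otherwise, Theorem~\ref{thm:worst} gives $m\le C_2\,k\log m\log\log m$, that is, $n\ge mg/(C_2\log m\log\log m)$.
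\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $E\subsetneq E'$ be complete, and let $W=(E'\cup E'^+)\setminus(E\cup E^+)$. Since $E'$ is conflict-free, $\emptyset\ne E'\setminus E\subseteq W$. We show that every $v\in W$ has an attacker in $W$.

If $v\in E'$, then $v\notin E$, so $E$ does not defend $v$. Thus $v$ has an attacker $u\notin E^+$. We have $u\in E'^+$ because $E'$ is admissible, and $u\notin E$ because $E'$ is conflict-free. So $u\in W$. If $v\in E'^+$, then $v$ has an attacker $u\in E'$, and $u\notin E$ because $v\notin E^+$. Again $u\in W$.

Hence $W$ contains a cycle, and $|W|\ge g$. The sets $W$ obtained from the $m$ consecutive pairs of the chain are disjoint.
\end{proof}

\section{Technical Proofs of Section \ref{sec:complexity}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\theta$ be a 3-CNF formula with $p$ clauses in which every variable occurs. Apply Proposition~\ref{prop:general} to the negated clauses, with $m=\Theta(p)$ and $g=\lceil2K\log m\rceil$. The resulting AF $F^*$ has $n\le C_K\,p$ arguments, where $C_K$ depends only on $K$. For large $p$ we have $n\le m^2$, so $F^*\in\mathcal G_K$. Smaller formulas can be solved directly. The defect of $F^*$ is the least number of clauses falsified by an assignment.

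1. By the PCP theorem \cite{pcp}, there is an $\eta>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least $\eta p$ clauses. In the first case $F^*$ has a stable extension. In the second case its defect is at least $(\eta/C_K)\,n$.

2. By the sparsification lemma \cite{ipz}, ETH implies that satisfiability of $\theta$ cannot be decided in time $2^{o(p)}$. This proves the claim on existence.

For credulous acceptance, let $S'$ consist of the layers \eqref{eq:x} and \eqref{eq:a} and one further equation $z=\theta(a_1,a_2,\dots)$. Let $G=F_t(S')$, with $m$, $g$ and $t$ as before. As above, $G$ lies in $\mathcal G_K$ and has $O(p)$ arguments for fixed $K$. If $\theta$ is satisfiable, then $S'$ has a solution with $z=1$ by Lemma~\ref{lem:gadget}(2). So $z$ belongs to a stable extension, which is an extension under all five semantics.

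Conversely, let $z$ belong to an extension $E$ under one of these semantics. Then $E$ is admissible. Evaluate the tree of $z$ under the indicator of $E\cap A$. We claim that every node in $E$ evaluates to $1$ and every node in $E^+$ evaluates to $0$. For the leaves, this holds because $E$ is conflict-free. A gate in $E$ has all its inputs in $E^+$, so by induction it evaluates to $1$. A gate in $E^+$ has an input in $E$, so by induction it evaluates to $0$. Since $z\in E$, the formula $\theta$ is satisfied.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Proposition~\ref{prop:cut} gives, in polynomial time, a set $X$ of $o(n)$ arguments that meets every cycle. If $n<4g(n)$, we apply it with $4g(n)$ in place of $n$. The AF $F-X$ is acyclic, so a stable extension of it is found by processing the arguments in topological order. By Proposition~\ref{prop:repair}(2), this set is conflict-free in $F$ and has $o(n)$ violations.

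Given a complete extension $E$, label the arguments in $E$ as \emph{in}, those in $E^+$ as \emph{out}, and the others as \emph{undecided}. An argument is in iff all its attackers are out, and it is out iff some attacker is in. The labels on $X$ therefore determine all other labels in topological order. Trying the $3^{|X|}$ labellings of $X$ and testing each result lists all complete extensions. The stable ones are recognised directly, and the preferred and semi-stable ones by pairwise comparison. The total time is $9^{|X|}n^{O(1)}=2^{o(n)}$. This also decides credulous acceptance under all five semantics, since every admissible set is contained in a complete extension \cite{dung}.
\end{proof}

\end{document}
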